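\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Do Voting Phases Add to Block Time Fluctuations? Limit Laws for Quorum Consensus over Random Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Byzantine fault--tolerant blockchain commits a block after one proposal and several voting phases.
Its block time has been modeled by adding one independent delay per phase, which gives three Gumbel variables for PBFT.
We ask whether the fluctuations of the phases really add when the quorum rule is executed.
In our model, validators of equal weight pass on all their messages along uniformly random contacts, faulty validators are silent, consecutive proposers are distinct and responsive, and there are no timeouts.
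For any fixed number $K$ of voting phases, we find the limit law of the block time as the number of validators grows, with explicit centering and convergence of all moments.
The answer depends on the slack $s$, the number of responsive validators in excess of a quorum.
If $s\to\infty$, however slowly, the limit is a sum of exactly two Gumbel variables for every $K$.
If $s$ is fixed, each further phase adds an independent functional of a Poisson process, and the normalized variance tends to $\pi^2/3+\Theta(K/(s+1))$.
\end{abstract}

\section{Introduction}

In PBFT \cite{CL} and Tendermint \cite{BKM}, a proposer broadcasts a block and the validators vote on it twice.
A validator finishes a voting phase when it holds votes from a quorum of $2f+1$ of the $N=3f+1$ validators.
Messages take random times to arrive, so the block time fluctuates.

Fujihara \cite{F} modeled one broadcast by a Markov chain on the number $i$ of informed validators, with
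\begin{equation}
p(i,i+1)=\frac{i}{N}\cdot\frac{N-i}{N}. \label{eq:chain}
\end{equation}
That study assigns a Gumbel law to a broadcast and treats the three phases as independent broadcasts.
The block time is then a sum of three Gumbel variables, and its variance is proportional to the number of phases.

A voting phase, however, consists of many overlapping broadcasts.
Each validator starts its own when it finishes the previous phase, and ignores the slowest of the others.
Does a delay in one phase survive the next quorum?
In other words, how many independent fluctuations does a block time contain?

We answer this by running the whole protocol on one sequence of random contacts, under which each message spreads according to Eq.~(\ref{eq:chain}) when no validator is silent.
For the model of Section~\ref{sec:model}, with a fixed number $K$ of voting phases and $N\to\infty$, our contributions are the following.
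\begin{itemize}
\item If the number $s$ of responsive validators beyond a quorum diverges, only two Gumbel variables survive. One comes from the departure of the proposal, and the other from the arrival of the last quorum at the next proposer.
\item If $s$ is fixed, every phase leaves a fluctuation, and we identify its law. Its variance is of order $1/(s+1)$.
\item In both cases all moments converge. This gives the mean block time up to an error of smaller order than its standard deviation.
\end{itemize}
No independence between phases or votes is assumed.

Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:theory} states and proves the limit theorem, with two estimates deferred to the appendices.
Section~\ref{sec:disc} examines the limit laws, and Section~\ref{sec:concl} concludes.

\section{Related works}\label{sec:related}

The closest studies are \cite{F} and its sequel by He and Fujihara \cite{HF}.
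The sequel computes the time for one multicast to reach a quorum when receivers have independent exponential delays.
It represents a voting phase by a maximum of independent multicasts and adds the variances of the phases.
M\"uller and Reiffers-Masson \cite{MR} analyze one round with independent replies.
They show that silent validators turn a quantile into a maximum.
They keep the set of peers able to reply fixed during the round, and leave the analysis of peers that catch up to future work.
In our model, validators that catch up late are what links one phase to the next.

For a single message, Eq.~(\ref{eq:chain}) is the simple epidemic.
The time to inform everyone is known to have a sum of two Gumbel variables as its limit \cite{J}, rather than the single one used in \cite{F}.
Random contacts that transmit all known messages are classical \cite{BS}.
Sharp first--order thresholds for reachability in such models appear in \cite{CRRZ,AMS}.
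Those results do not treat messages that are released only after a quorum of earlier messages has arrived.
We know of no earlier limit law for that recursion.

Our proof borrows two ideas.
One is to intersect a forward and a backward branching process, as in \cite{BR}.
The other is that extreme delays come from a Poisson process of slow vertices, as in the work of Bhamidi and van der Hofstad on the weighted complete graph \cite{BH}.
The case $s=0$ also resembles the Brunet--Derrida recursion of maxima studied in \cite{CQR}, where all delays are independent.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Model and components of block time}\label{sec:model}

Among $N=3f+1$ validators, a set $V$ of $n\ge 2f+1$ is responsive.
The others neither vote nor relay.
The \emph{slack} is $s=n-(2f+1)$, so $0\le s\le n/3$.

In each step, of duration $\Delta t$, one of the $N^2$ ordered pairs $(u,v)$ is chosen uniformly and independently.
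If $u\ne v$ and both are responsive, the step is a \emph{contact}, and $v$ receives every message that $u$ holds.
For $n=N$ this gives Eq.~(\ref{eq:chain}).

A proposer $p\in V$ holds the proposal at time $0$.
A validator completes phase $0$ when it holds the proposal.
For $k=1,\dots,K$, it casts its $k$-th vote on completing phase $k-1$.
It completes phase $k$ when it holds $2f+1$ of the $k$-th votes, that is, when it misses at most $s$ of the $n$.
Computation takes no time, and there are no timeouts.
The block time $\tau_{block}$ is the time at which the next proposer, a prescribed $p'\in V\setminus\{p\}$, completes phase $K$.
The message pattern of PBFT has $K=2$.

We now define the scale, the centering and the limit variables.
Let $\eta=N^2\Delta t/n$ and
\begin{align*}
\Phi_1(z)&=\int_0^\infty\frac{dy}{(1+zy)(1+y)^2},\\
\Phi_2(z)&=\int_0^\infty\frac{e^{-y}\,dy}{1+zy}.
\end{align*}
Both functions decrease from $1$ to $0$.
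Let $z_i$ solve $\Phi_i(z_i)=(s+1)/n$, and put
\begin{equation}
\mu_n=(K+1)\ln n+\ln z_1+(K-1)\ln z_2 .
\end{equation}
Write $\ell=\ln(n/(s+1))$, which exceeds $1$ for large $n$, and $\lambda=\ln n+\ell+\ln\ell$.
Since $\Phi_i(z)\sim(\ln z)/z$ as $z\to\infty$,
\begin{equation}
\mu_n=\ln n+K\lambda+O(1), \label{eq:mu}
\end{equation}
and the error is $o(1)$ if $s=o(n)$.

Throughout, $W,W',E_1,E_2,\dots$ are independent exponential variables of mean one.
The variables $G,G'$ are standard Gumbel, with distribution function $\exp(-e^{-x})$.
Let $\Gamma=(\Gamma_1<\Gamma_2<\cdots)$ be an independent Poisson process of rate one.
Define
\begin{equation}
\begin{split}
X&=\text{the $(s+1)$-th largest of }(s+1)E_i/\Gamma_i,\\
M&=\E[X\mid\Gamma].
\end{split}
\end{equation}
The points $\Gamma_i/E_i$ again form a Poisson process of rate one, so $(s+1)/X$ is a gamma variable of shape $s+1$.
Also $M^2\le 2(s+1)^2\sum_i\Gamma_i^{-2}<\infty$ almost surely.

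\begin{theorem}\label{thm}
In the above model, fix $K\ge1$ and let $N\to\infty$.

(i) If $s\to\infty$, then
\[
\tau_{block}/\eta-\mu_n\ \Rightarrow\ G+G'.
\]

(ii) If $s$ is fixed, then
\[
\tau_{block}/\eta-\mu_n\ \Rightarrow\ G+G'+\ln X+\sum_{k=1}^{K-1}\ln M_k .
\]
The summands are independent, and the $M_k$ are copies of $M$.
In both cases all moments converge.
\end{theorem}

We prove this in continuous time, performing the steps at the points of a Poisson process of rate $N^2/n$.
Each ordered pair of distinct validators in $V$ then makes contacts at rate $1/n$.
Appendix~\ref{app:mom} bounds the moments and returns to discrete time.

Let $T_k(v)$ be the time at which $v$ completes phase $k$.
Let $A_k(t)$ be the fraction of $V$ with $T_k(v)\le t$.
Three facts follow from the rules.
After time $0$, a validator can complete a phase only when it receives a contact.
A contact from a validator that has completed phase $k$ suffices to complete it.
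Finally $T_k(v)\ge T_{k-1}(v)$, since a vote travels with everything that its author held.

The validators other than $p$ are exchangeable.
Hence, for any event $\mathcal E$ and time $t$ determined by the processes $A_0,\dots,A_K$,
\begin{equation}
\Pr(\mathcal E,\ T_K(p')\le t)=\E[\mathbf 1_{\mathcal E}A_K(t)]+O(1/n). \label{eq:exch}
\end{equation}

\subsection{Broadcast of a single message}

The \emph{forward set} of $u$ over a time interval consists of $u$ and all validators reached from $u$ by a chronological chain of contacts in that interval.
The \emph{backward set} of $v$ consists of the validators whose forward sets contain $v$.
Reversing time and the direction of contacts interchanges the two notions and preserves the law of the contacts.

The size of a forward set is a birth chain $I(t)$ with rates $i(n-i)/n$.
Let $H_j$ be its hitting time of $j$ from $1$.
Put $\kappa=1-1/n$.

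\begin{lemma}\label{lem:one}
(a) There is a standard Gumbel variable $G$, the same for all $j$, such that
$H_j=\ln\frac{nj}{n-j}+G+o_P(1)$ whenever $j\to\infty$ and $n-j\to\infty$.

(b) Let $D,D'$ be the forward sets of two distinct validators over an interval of length $t$.
Then $\E|D|\le e^t$ and $\E|D\cap D'|\le6e^{2t}/n$.
If $t\to\infty$ and $e^t=o(n)$, then $e^{-t}(|D|,|D'|)\Rightarrow(W,W')$.

(c) If $I(0)=1$ and $1\le j\le n/2$, then $\Pr(I(t)\le j)\le j'e^{-\kappa t}$, where $j'=jn/(n-j)$.

(d) If $I(0)=n-m\ge2$, then $\E[n-I(t)]\le m'e^{-\kappa t}$, where $m'=m(n-1)/(n-m-1)$.
\end{lemma}

\begin{IEEEproof}
(a) Write $H_j=\sum_{i<j}E_i/i+\sum_{i<j}E_i/(n-i)$.
The first sum minus $\ln j$ converges almost surely.
Its limit is Gumbel, because the sum has the law of a maximum of $j-1$ exponentials.
The second sum has mean $\ln\frac n{n-j}+o(1)$ and variance $o(1)$.

(b) Give the two sources different colors.
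Give each new member of $D\cup D'$ the color of its sender.
The color classes $C\subseteq D$ and $C'\subseteq D'$ never grow simultaneously, and their growth rates are at most their sizes.
Their sizes are therefore dominated by independent Yule processes $Y,Y'$.
For $Z=|C|+|C'|$ we have $\E Z^2\le6e^{2t}$ and $\frac d{dt}\E Z=\E Z-\E Z^2/n$.
Thus $\E Z\ge2e^t-6e^{2t}/n$.
Comparison with one Yule process gives $\E|D|\le e^t$.
The bound on the intersection follows.
Moreover, $Y-|C|$ and $|D|-|C|$ have means at most $3e^{2t}/n$.
Now use $e^{-t}Y\Rightarrow W$.

(c) The first holding time has rate $\kappa$.
Conditioning on the others shows that $e^{\kappa t}\Pr(H_{j+1}>t)$ is at most
\begin{align*}
\E e^{\kappa(H_{j+1}-H_2)}&=\prod_{i=2}^j\frac{i(n-i)}{(i-1)(n-i-1)}\\
&=\frac{j(n-2)}{n-j-1}\le j'.
\end{align*}

(d) On $i\ge2$, the generator maps $h(i)=(n-i)/(i-1)$ to $-\kappa h(i)$.
Also $n-i\le(n-1)h(i)$.
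\end{IEEEproof}

\subsection{Distribution of the completion times of a voting phase}

Fix $k\ge1$.
Let $S_u(t)$ be the set of validators that hold the $k$-th vote of $u$ at time $t$.
It is empty before $T_{k-1}(u)$.
We first bound the number of votes with few holders.

\begin{lemma}\label{lem:first}
Let $1\le m\le n/2$, and let $\sigma$ be the first time at which exactly $m$ validators have not completed phase $k-1$.
Given any history up to $\sigma$, for $r\ge0$ and $1\le j\le n/2$,
\begin{align}
\E\,\#\{u:S_u(\sigma+r)=\emptyset\}&\le m'e^{-\kappa r},\label{eq:empty}\\
\E\,\#\{u:|S_u(\sigma+r)|\le j\}&\le j'(n+m'r)e^{-\kappa r}.\label{eq:few}
\end{align}
\end{lemma}

\begin{IEEEproof}
Completion spreads along contacts, so Lemma~\ref{lem:one}(d) gives Eq.~(\ref{eq:empty}).
Put $t_u=\min\{r,(T_{k-1}(u)-\sigma)^+\}$.
By the strong Markov property and Lemma~\ref{lem:one}(c), the probability that $|S_u(\sigma+r)|\le j$ is at most $j'\E e^{-\kappa(r-t_u)}$.
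This includes the case of an uncast vote, since $j'\ge1$.
By Eq.~(\ref{eq:empty}),
\begin{align*}
\sum_u\E e^{\kappa t_u}&=n+\int_0^r\kappa e^{\kappa t}\sum_u\Pr(t_u>t)\,dt\\
&\le n+m'r.
\end{align*}
This proves Eq.~(\ref{eq:few}).
\end{IEEEproof}

The next lemma derives the completion times from the numbers of holders at one earlier moment.
Let $\omega$ be a stopping time, let $b\to\infty$ with $b\le\ln n$, and put $y_u=|S_u(\omega)|/b$.
We require three conditions.
\begin{itemize}
\item[(R1)] $\#\{u:y_u=0\}=o_P(s+1)$.
\item[(R2)] For each $R$, the number of pairs $u\ne u'$ with $y_u,y_{u'}\le R$ and $S_u(\omega)\cap S_{u'}(\omega)\ne\emptyset$ is $o_P((s+1)^2)$.
\item[(R3)] For each $z>0$,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\frac1{s+1}\E\sum_{y_u>R}e^{-zy_u}=0.
\]
\end{itemize}

\begin{lemma}\label{lem:rec}
Assume (R1)--(R3).
Fix $x\in\mathbb R$ and put $\alpha=A_k(\omega+\ln(n/b)+x)$.

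(i) Suppose that $s\to\infty$ and that $\#\{u:y_u\le y\}/(s+1)\to\nu((0,y])<\infty$ in probability for each $y>0$, where $\nu$ is a deterministic measure without atoms.
Suppose that $L(z)=\int e^{-zy}\nu(dy)$ equals $1$ at $z_*>0$.
Then $\alpha\to\exp(-z_*e^{-x})$ in probability.

(ii) Suppose that $s$ is fixed and that the points $y_u$ converge in law to a Poisson process of rate $s+1$ on $[0,\infty)$.
Then
\begin{equation}
\alpha\Rightarrow F(x):=\E[\exp(-Xe^{-x})\mid\Gamma]. \label{eq:F}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose distinct $v,v'\in V$ uniformly.
Let $B,B'$ be their backward sets over $(\omega,\omega+\ln(n/b)+x]$.
The pair $(B,B')$ is independent of the history $\mathcal F_\omega$, and its law is invariant under permutations of $V$.
Put $\zeta=b|B|/n$ and $\zeta'=b|B'|/n$.
By Lemma~\ref{lem:one}(b),
\[
(\zeta,\ \zeta',\ b|B\cap B'|/n)\Rightarrow(e^xW,\ e^xW',\ 0).
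\]
Condition on $\mathcal F_\omega$ and on these three numbers.
Then $(B,B')$ is uniform among the pairs with the given sizes.

A vote with $y_u>0$ is missing at $v$ exactly when $S_u(\omega)\cap B=\emptyset$.
This has probability at most $e^{-\zeta y_u}$.
Since $1/\zeta$ is tight, (R1) and (R3) let us discard the votes with $y_u\notin(0,R]$.
Precisely, the number of them missing at $v$, divided by $s+1$, tends to zero in probability as $n\to\infty$ and then $R\to\infty$.

Now take a bounded number of the remaining votes, with disjoint sets of holders.
They involve $O(b)$ validators, so sampling with and without replacement differ by $O(b^2/n)$.
The events that these votes are missing at $v$ and at $v'$ are therefore asymptotically mutually independent.
Their probabilities are $e^{-\zeta y_u}+o_P(1)$ and $e^{-\zeta'y_u}+o_P(1)$.
All errors are uniform in the choice of votes.

(i) Among the $O_P(s)$ remaining votes, disjoint pairs have covariance $o_P(1)$, and the other pairs are few by (R2).
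Apply Chebyshev's inequality and let $R\to\infty$.
The numbers of votes missing at $v$ and $v'$, divided by $s+1$, are $L(\zeta)+o_P(1)$ and $L(\zeta')+o_P(1)$.
Here $L$ is finite by (R3), continuous and strictly decreasing.
So $\E\alpha\to\Pr(e^xW>z_*)$, and $\E\alpha^2$ tends to the square of this number.

(ii) Let $\alpha_R$ be the fraction of validators that miss at most $s$ of the remaining votes.
Then $\E|\alpha-\alpha_R|\to0$ as $n\to\infty$ and then $R\to\infty$.
For a fixed configuration $(y_i)$ define
\[
\Psi_R=\Pr\bigl(\#\{i:0<y_i\le R,\ E_i>e^xWy_i\}\le s\bigr).
\]
By (R2), the remaining votes have disjoint sets of holders with probability tending to one.
Given $\mathcal F_\omega$, the first two moments of $\alpha_R$ are thus $\Psi_R+o_P(1)$ and $\Psi_R^2+o_P(1)$.
Hence $\alpha_R-\Psi_R\to0$ in probability.
The function $\Psi_R$ is continuous at configurations with no point at $0$ or $R$.
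So $\alpha_R$ converges in law to its value at $y_i=\Gamma_i/(s+1)$.
As $R\to\infty$, that value decreases to $\Pr(X\le e^xW\mid\Gamma)=F(x)$.
\end{IEEEproof}

The proof applies unchanged after conditioning on the history up to an earlier stopping time.
By passing to subsequences, it suffices to prove Theorem~\ref{thm} when $(s+1)/n$ has a limit $\rho\in[0,1/3]$.

\subsection{Block time distribution for linear slack}

Suppose that $\rho>0$, and let $z_1,z_2$ denote their limits in this subsection.
Let $H_j$ refer to the proposal, and put $\theta=H_{\lceil\sqrt n\rceil}+\frac12\ln n$.
By Lemma~\ref{lem:one}(a), $\theta-\ln n\Rightarrow G$.
For fixed $x$ and large $n$, the time $\theta+x$ is a stopping time.
We show by induction that, in probability,
\begin{equation}
A_k(\theta+k\ln n+x)\to F_k(x), \label{eq:profile}
\end{equation}
where $F_0(x)=1/(1+e^{-x})$ and $F_k(x)=\exp(-z_1z_2^{k-1}e^{-x})$ for $k\ge1$.
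The case $k=0$ follows from Lemma~\ref{lem:one}(a) with $j$ proportional to $n$.

For the induction step, put $t_*=\theta+(k-1)\ln n$, $b=\ln n$ and $\omega=t_*+\ln b$.
Take a grid $x_0<\dots<x_J$ of mesh $\delta$ whose range carries $F_{k-1}$-mass at least $1-\delta$.
Let $U_j$ be the set of $u$ with $T_{k-1}(u)-t_*\in(x_{j-1},x_j]$.
For $u\in U_j$, let $D_u$ be its forward set over $(t_*+x_j,\omega]$.
The contacts in this interval are independent of $U_j$.
By Lemma~\ref{lem:one}(b) and Chebyshev's inequality, $n^{-1}\#\{u\in U_j:|D_u|\le yb\}$ converges in probability to
\[
(F_{k-1}(x_j)-F_{k-1}(x_{j-1}))\Pr(We^{-x_j}\le y).
\]
We have $S_u(\omega)=D_u$ unless $u$ sends a contact within time $\delta$ of voting.
That event has probability at most $\delta$.
Letting $\delta\to0$, the empirical law of the $y_u$ converges to the law of $We^{-\xi}$, where $\xi$ has distribution $F_{k-1}$ and is independent of $W$.

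This gives (R1), and (R3) is immediate from $n=O(s)$.
For (R2), disregard the at most $(\delta+o_P(1))n$ votes cast by time $t_*+x_0$.
Every other set $S_u(\omega)$ lies in the forward set of $u$ over $(t_*+x_0,\omega]$.
Two such forward sets meet with probability $O(b^2/n)$.
As $\delta$ is arbitrary, (R2) holds.

Lemma~\ref{lem:rec}(i) now applies, with
\[
L(z)=\rho^{-1}\,\E\frac1{1+ze^{-\xi}}.
\]
For $k=1$ this is $\Phi_1(z)/\rho$.
For $k\ge2$, the variable $z_1z_2^{k-2}e^{-\xi}$ is exponential, so it is $\Phi_2(z/(z_1z_2^{k-2}))/\rho$.
In both cases $z_*=z_1z_2^{k-1}$, which proves Eq.~(\ref{eq:profile}).

By Eq.~(\ref{eq:exch}), $T_K(p')-\theta-K\ln n$ has limit distribution $F_K$ and is asymptotically independent of $\theta-\ln n$.
Thus $T_K(p')-\mu_n\Rightarrow G+G'$.

\subsection{Block time distribution for sublinear slack}

Suppose that $\rho=0$, so that $\ell\to\infty$.
Either $s$ is fixed or $s\to\infty$; in the second case read $X=M=1$ in this subsection.
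A quorum now waits for rare votes that are cast late and also leave their authors slowly.
Choose
\begin{gather*}
m=\lceil n/\sqrt\ell\rceil,\qquad \varepsilon=m/n,\qquad b=\ln\ell,\\
r=\ln\frac{m\ell b}{s+1}.
\end{gather*}
Then $r\sim\ell$, $m'\sim m$, $n=o(mr)$ and $e^{-\kappa r}\sim e^{-r}$. Also
\begin{equation}
mre^{-r}\sim\frac{s+1}b,\qquad r+\ln\frac nb=\lambda+\ln\varepsilon. \label{eq:scales}
\end{equation}
Let $\sigma_k$ be the first time at which exactly $m$ validators have not completed phase $k$.

Fix $k\ge1$ and condition on the history up to $\sigma_{k-1}$.
All estimates below are uniform in that history.
Let $U$ be the set of the $m$ validators yet to cast their $k$-th vote, and put $\omega=\sigma_{k-1}+r$.

For $u\in U$, imagine that $u$ votes at the first contact it receives after $\sigma_{k-1}$.
Let $\hat S_u(t)$ be the set of holders of this imaginary vote at time $\sigma_{k-1}+t$.
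The real vote cannot be cast earlier, so $S_u(\omega)\subseteq\hat S_u(r)$.
The following estimate is proved in Appendix~\ref{app:small}.

\begin{lemma}\label{lem:small}
Put $p_0(t)=e^{-t}$ and $p_j(t)=e^{-t}\int_0^t(1-e^{-y})^{j-1}dy$ for $j\ge1$.
Fix $d$, and let $u_1,\dots,u_d$ be distinct.
Uniformly for $0\le t\le2\ln n$, $1\le J\le(\ln\ln n)^2$ and $0\le j_i\le J$,
\begin{multline*}
\Pr(|\hat S_{u_i}(t)|=j_i\text{ for all }i)\\
=(1+O(n^{-1/2}))\prod_ip_{j_i}(t)+O(n^{-1/2}e^{-dt}).
\end{multline*}
The probability that all $d$ sets have size at most $J$ and two of them meet is $O(n^{-1/2}e^{-dt})$.
\end{lemma}

We use this to verify the hypotheses of Lemma~\ref{lem:rec}. Define
\begin{align*}
Q(y)&=\{u\in V:|S_u(\omega)|\le yb\},\\
\hat Q(y)&=\{u\in U:1\le|\hat S_u(r)|\le yb\}\subseteq Q(y).
\end{align*}
Since $r-1-\ln j\le e^rp_j(r)\le r$, we have $p_j(r)\sim re^{-r}$ uniformly for $1\le j\le Rb$.
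Apply Lemma~\ref{lem:small} and Eq.~(\ref{eq:scales}).
The joint factorial moments of the increments of $|\hat Q(y)|$ are asymptotic to those of a Poisson process of rate $s+1$.
For fixed $s$, this gives convergence to that process.
For $s\to\infty$, it gives $|\hat Q(y)|/(s+1)\to y$ in probability.

In particular $\E|\hat Q(y)|\sim(s+1)y$.
On the other hand, Eq.~(\ref{eq:few}) gives $\E|Q(y)|\le(1+o(1))(s+1)y$.
The two constants match, and hence
\begin{equation}
\E|Q(y)\setminus\hat Q(y)|=o(s+1). \label{eq:match}
\end{equation}
The real votes therefore have the same limits as the imaginary ones.

Condition (R1) follows from Eq.~(\ref{eq:empty}).
For (R2), the expected number of intersecting pairs inside $\hat Q(R)$ is $O(m^2n^{-1/2}e^{-2r})=o((s+1)^2)$.
The other pairs number at most $|Q(R)|\,|Q(R)\setminus\hat Q(R)|$, which Eq.~(\ref{eq:match}) controls.
For (R3), use
\[
\sum_{y_u>R}e^{-zy_u}\le\int_R^\infty ze^{-zy}|Q(y)|\,dy .
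\]
By Eq.~(\ref{eq:few}), $\E|Q(y)|\le3(s+1)y$ for $1\le y\le n/(2b)$ and large $n$.
Larger $y$ contribute at most $ne^{-zn/(2b)}\to0$.

Lemma~\ref{lem:rec} thus applies, with Lebesgue measure as $\nu$ and $z_*=1$ if $s\to\infty$.
With $t_x=\sigma_{k-1}+\lambda+\ln\varepsilon+x$, it yields
\begin{equation}
\alpha:=A_k(t_x)\Rightarrow F(x)\in(0,1). \label{eq:sub}
\end{equation}

It remains to pass from $t_x$ to $\sigma_k$, which comes later with probability tending to one.
While $i$ validators have not completed phase $k$, their number falls at a rate between $i(n-i)/n$ and $i$.
So $\sigma_k-t_x$ lies stochastically between $\sum E_i/i$ and $\sum E_i(1/i+1/(n-i))$, with sums over $m<i\le(1-\alpha)n$.
Up to $o_P(1)$, these sums are $\ln\frac{1-\alpha}\varepsilon$ and $\ln\frac{1-\alpha}{\alpha\varepsilon}$.
In the limit, $\sigma_k-\sigma_{k-1}-\lambda$ therefore lies stochastically between
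\[
\ln\bigl(e^x(1-F(x))\bigr)\quad\text{and}\quad\ln\frac{e^x(1-F(x))}{F(x)}.
\]
By Eq.~(\ref{eq:F}), both tend almost surely to $\ln M$ as $x\to\infty$. Hence
\begin{equation}
\sigma_k-\sigma_{k-1}-\lambda\Rightarrow\ln M. \label{eq:inc}
\end{equation}

Now decompose
\begin{multline*}
T_K(p')-\ln n-K\lambda=(\sigma_0+\ln\varepsilon-\ln n)\\
+\sum_{k=1}^{K-1}(\sigma_k-\sigma_{k-1}-\lambda)\\
+(T_K(p')-\sigma_{K-1}-\lambda-\ln\varepsilon).
\end{multline*}
The first term tends to $G$ by Lemma~\ref{lem:one}(a).
The middle terms are governed by Eq.~(\ref{eq:inc}).
By Eqs.~(\ref{eq:exch}) and (\ref{eq:sub}), the last term has limit distribution $\E F(x)=\Pr(G'+\ln X\le x)$.
Since Eqs.~(\ref{eq:sub}) and (\ref{eq:inc}) hold uniformly in the earlier history, these limits are independent.
With Eq.~(\ref{eq:mu}) and Appendix~\ref{app:mom}, this completes the proof of Theorem~\ref{thm}.

\section{Discussion}\label{sec:disc}

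\subsection{Mean, skewness and the Cosmos data}

Since $G+G'$ has the law of $-\ln(WW')$, the limit density in Theorem~\ref{thm}(i) is
\[
2e^{-x}\,\mathcal K_0(2e^{-x/2}),
\]
where $\mathcal K_0$ is the modified Bessel function.
It can be fitted directly, without approximating a convolution.

When all validators respond, $\eta=N\Delta t$, and the limits of $\ln z_1$ and $\ln z_2$ are about $1.04$ and $1.40$.
For $K=2$ the theorem gives
\begin{align*}
\E\tau_{block}&=N\Delta t\,(3\ln N+c_0+o(1)),\\
\Var\tau_{block}&\sim(\pi^2/3)(N\Delta t)^2 .
\end{align*}
Here $c_0=\lim\ln(z_1z_2)+2\gamma\approx3.59$, and $\gamma$ is Euler's constant.
Each additional phase raises the mean by about $N\Delta t(\ln N+1.40)$ and leaves the asymptotic variance unchanged.

The skewness tends to $12\sqrt3\,\zeta(3)/\pi^3\approx0.81$, where $\zeta$ is the Riemann zeta function.
One Gumbel variable has skewness $1.14$, and a sum of three has $0.66$.
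The value reported for Cosmos in \cite{F} is $0.79$.
The agreement involves no fitted parameter, but it does not validate the model: Cosmos has timeouts, unequal stakes and persistent network links.

Suppose that each proposer starts a new block as soon as it commits the previous one.
Block times are then independent, because they depend on disjoint stretches of contacts separated by stopping times.
For $s\to\infty$, three consecutive blocks thus contain six Gumbel variables, compared with nine in the estimate of inter--chain relay time in \cite{F}.

\subsection{Variance added by each phase}

For fixed $s$, the term $\ln X$ has variance $\sum_{i>s}i^{-2}$.
The terms left by the earlier phases are of the same order.

\begin{proposition}
We have $0<\Var\ln M<\infty$ for all $s$, and $\Var\ln M\le1/s$ for $s\ge1$.
As $s\to\infty$, $\sqrt s\,\ln M$ converges to a centered normal law of variance $1/2$.
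Consequently, the limit in Theorem~\ref{thm}(ii) has variance $\pi^2/3+\Theta(K/(s+1))$, with absolute constants.
\end{proposition}

\begin{IEEEproof}
Finiteness follows from the moment bounds of Appendix~\ref{app:mom} with $K=2$.
From $X\ge(s+1)\min_{i\le s+1}E_i/\Gamma_{s+1}$ we get $M\ge1/\Gamma_{s+1}$, so $M$ is not constant.

Let $s\ge1$.
Then $\E M=\E X=1+1/s$ and $\E M^{-1}\le\E X^{-1}=1$.
The inequality $(\ln M)^2\le M+M^{-1}-2$ gives the upper bound.

Put $a=s+1$ and $\Pi(y)=\#\{i:\Gamma_i/E_i\le y\}$.
Then $Y=a/X$ is the $a$-th point of $\Pi$.
Optional stopping for the martingale $\Pi(y)-y$ gives
\[
\E(\Pi(a)-a-(a-Y))^2=\E|Y-a|\le\sqrt a .
\]
Moreover $a(X-1)-(a-Y)=(a-Y)^2/Y$ is nonnegative and has mean $a/s\le2$.
Conditioning on $\Gamma$, we obtain
\[
\E\Bigl|a(M-1)-\Bigl(\sum_ie^{-\Gamma_i/a}-a\Bigr)\Bigr|\le2+a^{1/4}.
\]
The sum has $j$-th cumulant $a/j$.
It is therefore asymptotically normal with mean $a$ and variance $a/2$, which proves the normal limit.

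It follows that $\liminf s\Var\ln M\ge1/2$.
Together with positivity for each $s$, this gives the last assertion.
\end{IEEEproof}

For $s=0$, the variable $\ln X$ is itself Gumbel.
A sum of three Gumbel variables thus arises with one voting phase and exactly $f$ silent validators.
With two voting phases and $f$ silent validators, the centering is $5\ln n+2\ln\ln n$, and the fourth term $\ln M$ appears.

\section{Conclusion}\label{sec:concl}

In quorum voting over uniform gossip with silent faults, the slack decides whether the fluctuations of a fixed number of phases accumulate.
Diverging slack leaves two Gumbel variables, one from each end of the block.
Fixed slack $s$ adds a variance of order $1/(s+1)$ per phase.

We have not treated a number of phases that grows with $N$.
The variance formula suggests that accumulation resumes when $K$ is comparable to $s$.
Unequal stakes, limited bandwidth per contact and actively malicious validators also remain to be studied.

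\appendices
\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

The tuple $(\hat S_{u_i})_{i\le d}$ is a Markov chain.
A contact from $w$ to $w'$ puts $w'$ into $\hat S_{u_i}$ if $w\in\hat S_{u_i}$ or $w'=u_i$.
Call a state \emph{separated} if the sets $\hat S_{u_i}\cup\{u_i\}$ are pairwise disjoint, and let $\Sigma$ be their union.
Separation, once lost, is never regained.
We need only trajectories along which all sizes are at most $J$.
These have at most $dJ$ jumps.

In a separated state, a jump that preserves separation increases just one size.
A size $j$ increases in this way at rate $\max(j,1)(1+O(J/n))$.
A jump that destroys separation needs a contact with both ends in $\Sigma$, so such jumps have total rate $O(J^2/n)$.

Compare this with $d$ independent birth chains started at $0$, with rates $\max(j,1)$.
Each waits an exponential time and then becomes a Yule process.
It is therefore at $j$ at time $t$ with probability $p_j(t)$.
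On separated trajectories, the densities of the two size processes have ratio $1+O(J^2(1+t)/n)$.
These trajectories give the main term.

In every state considered, separated or not, the total jump rate is at most $dJ$.
It is also at least $d(1-O(J/n))$.
To see this, count for each $i$ the contacts between $u_i$ and $V\setminus\Sigma$: incoming ones if $\hat S_{u_i}$ is empty, and outgoing ones otherwise.
These are $d$ disjoint families, and each such contact changes the state.

Now sum over the number $h$ of jumps and the position of the jump that destroys separation.
The trajectories that lose separation have total probability at most
\[
e^{-dt(1-O(J/n))}\sum_{h=1}^{dJ}h\cdot O(J^2/n)\,(dJ)^{h-1}\frac{t^h}{h!}.
\]
This is at most $n^{-1+o(1)}e^{-dt}$, because $dJ\ln(dJ(1+t))=O((\ln\ln n)^3)$.
Both assertions follow.

\section{Moments and return to discrete time}\label{app:mom}

Constants $c,C>0$ below do not depend on $n$ or $s$, and $n$ is large.
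Take $m=\lfloor n/2\rfloor$, and let $h_k$ be the first time at which exactly $m$ validators have not completed phase $k$.
For uniform $v\in V$ and $k\ge1$, put $D=T_k(v)-h_{k-1}$.
A quorum contains more than half of $V$, so $D\ge0$.
We show that $D-\lambda$ has uniformly exponential tails.

\emph{Upper tail.}
Let $y\ge0$ and $r=\ell+\ln\ell+y$.
Let $B$ be the backward set of $v$ over the interval of length $\ln n+y$ that starts at $h_{k-1}+r$.
By Lemma~\ref{lem:one}(c), $\Pr(|B|\le n/2)\le Ce^{-y/2}$.

Given $|B|>n/2$, consider a vote with $j$ holders at the start of the interval.
It is missing at $v$ at the end with probability at most $2^{-j}$, and with probability zero if $j>n/2$.
By Lemma~\ref{lem:first}, the expected number of missing votes is at most
\[
Cn(1+r)e^{-\kappa r}\le C(s+1)(1+y)e^{-y/2}.
\]
Markov's inequality gives $\Pr(D>\lambda+2y)\le C(1+y)e^{-y/2}$.

\emph{Lower tail.}
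Let $0\le y\le\ln n$ and $r=(\ell+\ln\ell-y)^+$.
Define the imaginary votes from time $h_{k-1}$ for the $m$ validators yet to vote.
Let $Z$ count those with $|\hat S_u(r)|\le1$.
If $r=0$, then $Z=m\ge\frac43(s+1)$.
If $r>0$, then Lemma~\ref{lem:small} and the inequality $(1+r)(1+y)\ge\ell$ give
\begin{gather*}
\E Z\sim m(1+r)e^{-r}\ge c(s+1)e^y/(1+y),\\
\Var Z\le\E Z+Cn^{-1/2}(\E Z)^2 .
\end{gather*}
In either case $\Pr(Z<\frac43(s+1))\le Ce^{-y/2}$.

At time $h_{k-1}+r$, each of the corresponding $Z$ real votes is held by at most its author.
By Lemma~\ref{lem:one}(b), it reaches $v$ within a further time $\ln n-y$ with probability at most $e^{-y}$.
If $Z\ge\frac43(s+1)$, then $v$ needs at least $Z-s\ge Z/4$ of these votes.
Markov's inequality gives $\Pr(D\le\lambda-2y)\le Ce^{-y/2}$.
Since $D\ge0$ and $\lambda\le3\ln n$, the bound $Ce^{-y/3}$ holds for all $y\ge0$.

\emph{Moments.}
The increment $h_k-h_{k-1}$ is a median of the $n$ values $T_k(v)-h_{k-1}$.
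It therefore obeys the same tail bounds up to a factor of two.
The time $h_0$ has mean $\ln n+O(1)$.
It is a sum of independent exponentials whose $i$-th rate is at least $i/2$, so each of its higher cumulants is bounded.
By Eq.~(\ref{eq:mu}), Minkowski's inequality and exchangeability, every absolute moment of $T_K(p')-\mu_n$ is bounded.

\emph{Discrete time.}
Given the sequence of pairs, $T_K(p')$ is a sum of $\tau_{block}/\Delta t$ independent exponentials of rate $N^2/n$.
Its conditional mean is $\tau_{block}/\eta$, and
\[
\E\bigl(T_K(p')-\tau_{block}/\eta\bigr)^2=\frac n{N^2}\,\E T_K(p')\to0 .
\]
The limit laws thus pass to $\tau_{block}/\eta-\mu_n$.
The moment bounds pass to it by Jensen's inequality, so all its moments converge.

\end{document}
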